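# A STRONGLY CONVERGENT HALPERN-TYPE ALGORITHM WITH AN ORDER-OPTIMAL NUMBER OF PROJECTIONS FOR SYSTEMS OF INVERSE STRONGLY MONOTONE VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine, up to absolute constants, how many metric projections are needed to solve a cyclic system of $m\ge2$ variational inequalities in a real Hilbert space. The operators are inverse strongly monotone on the whole space, the step sizes lie in the nonexpansive range, and a solution lies within distance $R$ of the initial point. Halpern's iteration reaches a fixed point residual $\varepsilon$ with $O(R/\varepsilon)$ projections onto each set. We give a randomized algorithm that needs only $O(\sqrt{R/\varepsilon})$ in expectation, with a constant independent of $m$, and a deterministic algorithm that needs $O(\min\{R/\varepsilon,\sqrt{mR/\varepsilon}\})$. Both evaluate each operator $O(R/\varepsilon)$ times and converge strongly to the nearest solution, the first almost surely. In infinite dimension and for $\varepsilon\le R/1000$, the resulting total numbers of projections are optimal among all randomized and all deterministic methods, respectively, even when the operators vanish. An application to split systems is included.

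**Keywords** System of variational inequalities, altering points, metric projection, Halpern iteration, oracle complexity.

**MSC(2010)** 47H05, 47H09, 47J25, 65K15, 90C60.

## 1. Introduction

Let $C_1,\dots,C_m$ be nonempty closed convex subsets of a real Hilbert space $H$. Let $A_i:H\to H$ be $\varrho_i$-inverse strongly monotone and let $\nu_i\in(0,2\varrho_i]$. The System of Nonlinear Variational Inequalities Problem (SNVIP) asks for points $x_i\in C_i$ such that, with $x_0=x_m$,
$$\langle \nu_iA_ix_{i-1}+x_i-x_{i-1},\,y-x_i\rangle\ge0\qquad\forall\,y\in C_i,\quad i=1,\dots,m.\tag{1.1}$$
For $m=1$ this is the classical variational inequality. The case $m=2$ was studied, in increasing generality, by Verma [23], Ceng et al. [5] and Sahu et al. [22], and its solutions are altering points in the sense of Sahu [21]. The solutions of (1.1) correspond, through $x=x_m$, to the fixed points of the nonexpansive mapping
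$$G=P_{C_m}(I-\nu_mA_m)\cdots P_{C_1}(I-\nu_1A_1).\tag{1.2}$$
We call $x$ an *$\varepsilon$-solution* if $\|x-Gx\|\le\varepsilon$. We write $u$ for the initial point and $R$ for an upper bound on its distance to the fixed point set $F(G)$.

Mebawondu et al. [17] proposed a Halpern-type inertial method for a split problem that contains (1.1) with $m=2$. They regard the projections as the expensive operations, and in [17, Remark 1.3] they ask for a method that solves a monotone variational inequality and the SNVIP with a minimum number of them. Their method lowers the number of projections in one iteration. We study this question for the SNVIP, counting all the projections made until an $\varepsilon$-solution is found.

The natural benchmark is the iteration of Halpern [9],
$$x_0=u,\qquad x_{n+1}=\tfrac1{n+2}u+\tfrac{n+1}{n+2}Gx_n.\tag{1.3}$$
Sabach and Shtern [20] proved that its residual is $O(R/n)$, and Lieder [15] obtained the sharp bound $2R/(n+1)$. Thus $O(R/\varepsilon)$ projections onto each set suffice. Park and Ryu [19] showed that no deterministic method improves the order $R/n$ using $n$ evaluations of a general nonexpansive mapping in high dimension.

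**Remark 1.1.** If all $A_i=0$, the solutions of (1.1) are the cycles of the method of periodic projections. For $m=2$ they minimize the distance between the two sets, and accelerated gradient methods find an $\varepsilon$-solution in $O(\sqrt{R/\varepsilon})$ steps [12, 14]. For $m\ge3$, Baillon, Combettes and Cominetti [2] proved that no such variational characterization exists. Hence these methods do not apply to (1.1), even without operators.

On the other hand, projections can be saved under strong monotonicity. Mishchenko et al. [18] showed that the proximal step of the proximal gradient method may be skipped at random, so that $O(\sqrt\kappa\log(1/\varepsilon))$ proximal steps suffice for condition number $\kappa$. This method, ProxSkip, was extended to primal-dual splitting in [7] and to a single cocoercive, quasi-strongly monotone variational inequality in [25]. A similar square root appears in Giselsson's analysis [8] of Douglas–Rachford splitting. After regularization, these results treat $m=1$ up to a logarithmic factor. For composite fixed point problems, Combettes and Glaudin [6] proved convergence when only some terms of a convex combination are updated at each step.

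**Remark 1.2.** It is therefore natural to ask whether the square root survives for a whole system without strong monotonicity, how the cost depends on $m$, and whether still fewer projections could suffice. Our answers are as follows.

1. A randomized algorithm finds an $\varepsilon$-solution with probability at least $3/4$, using an expected number $O(\sqrt{R/\varepsilon})$ of projections onto each set. A deterministic algorithm uses $O(\min\{R/\varepsilon,\sqrt{mR/\varepsilon}\})$. The constants are absolute (Theorem 4.1).

2. Both algorithms evaluate each operator $O(R/\varepsilon)$ times, as (1.3) does. They need no knowledge of $R$, and they converge strongly (almost surely in the randomized case) to $P_{F(G)}u$. The sets need not intersect, and no error bound is assumed.

3. If $\dim H=\infty$, $m\ge2$ and $\varepsilon\le R/1000$, the least possible total number of projections has order
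$$m\sqrt{R/\varepsilon}\quad\text{(randomized)},\qquad m\min\big\{R/\varepsilon,\sqrt{mR/\varepsilon}\big\}\quad\text{(deterministic)}\tag{1.4}$$
(Theorem 5.3). In particular, for $m\ge R/\varepsilon$ the iteration (1.3) is order-optimal among deterministic methods, while randomization replaces its cost per set by the square root.

4. Consider the split problem of [17] with inverse strongly monotone operators, a nonexpansive fixed point mapping and a known bound on the norm of the linear operator. Then $O(R/\varepsilon)$ projections bring all its residuals below $\varepsilon$, and this order is optimal in infinite dimension (Corollary 4.2 and Remark 5.1).

Section 2 collects the tools. The algorithm is stated in Section 3 and analysed in Section 4. Section 5 constructs the examples that give the lower bounds, and Section 6 concludes.

## 2. Preliminaries

**Definition 2.1.** A mapping $T$ is called

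(a) *nonexpansive* if $\|Tx-Ty\|\le\|x-y\|$ for all $x,y$;

(b) *$\varrho$-inverse strongly monotone* if $\langle Tx-Ty,x-y\rangle\ge\varrho\|Tx-Ty\|^2$ for all $x,y$, where $\varrho>0$;

(c) *proximal* if $T=I-\nabla f$ for a convex differentiable function $f$ with nonexpansive gradient.

We use the following standard facts [3]. If $A$ is $\varrho$-inverse strongly monotone and $0<\nu\le2\varrho$, then $I-\nu A$ is nonexpansive. The projection $P_C$ onto a nonempty closed convex set is proximal, with $f=\frac12\operatorname{dist}(\cdot,C)^2$. Moreover, $2P_C-I$ is nonexpansive and
$$P_C\big(P_Ct+\lambda(t-P_Ct)\big)=P_Ct\qquad\forall\,\lambda\ge0.\tag{2.1}$$

**Lemma 2.1** ([3]). *Let $f$ be convex with nonexpansive gradient. Then*
$$\Delta(y,y'):=f(y)-f(y')-\langle\nabla f(y'),y-y'\rangle\ge\tfrac12\|\nabla f(y)-\nabla f(y')\|^2\qquad\forall\,y,y'.$$

**Lemma 2.2.** *Let $M$ be monotone and $\lambda>0$. If $Mz=0$ and $Mz'+\lambda(z'-x)=0$, then*
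$$\|z'-x\|^2+\|z'-z\|^2\le\|z-x\|^2.$$

**Proof.** Monotonicity gives $\langle z'-x,z'-z\rangle\le0$, which is equivalent to the claim. □

For a nonexpansive $G:H\to H$, a point $a\in H$ and $\mu>0$, put
$$V_{\mu,a}x=x-Gx+\mu(x-a).$$
This operator has a unique zero $z_{\mu,a}$, namely the fixed point of the contraction $x\mapsto(Gx+\mu a)/(1+\mu)$. Since $V_{\mu,a}$ is $\mu$-strongly monotone,
$$\|x-z_{\mu,a}\|\le\|V_{\mu,a}x\|/\mu.\tag{2.2}$$

The next lemma is a form of Browder's theorem [4].

**Lemma 2.3.** *Let $F(G)\ne\emptyset$, $q=P_{F(G)}u$ and $d=\|u-q\|$. Let $\mu_k$ decrease strictly to $0$, and put $z_k=z_{\mu_k,u}$ for $k\ge0$ and $z_{-1}=u$. Then $z_k\to q$ strongly, and*
$$\|z_k-u\|\le d,\qquad\|z_k-q\|\le d,\qquad\sum_{k\ge0}\|z_k-z_{k-1}\|^2\le d^2.$$

**Proof.** Lemma 2.2 with $M=I-G$ gives the first two bounds. With $M=V_{\mu_l,u}$ and $l>k$, it gives
$$\|z_l-z_k\|^2\le\|z_l-u\|^2-\|z_k-u\|^2.$$
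Hence the third bound holds and $\{z_k\}$ is Cauchy. Its limit is a fixed point within distance $d$ of $u$, so it equals $q$. □

For a random vector $X$ we write $\|X\|_2=(\mathbb E\|X\|^2)^{1/2}$.

## 3. Proposed Algorithm

We work in a setting slightly wider than (1.2), which will also cover split problems.

**Assumption A.**

1. $H_0,\dots,H_m$ are real Hilbert spaces with $H_0=H_m=H$, and $m\ge1$.
2. Each $S_i:H_{i-1}\to H_i$ is nonexpansive and each $P_i=I-\nabla f_i:H_i\to H_i$ is proximal.
3. The mapping $G=P_mS_m\cdots P_1S_1$ has a fixed point.

The system (1.1) corresponds to $S_i=I-\nu_iA_i$ and $P_i=P_{C_i}$. The *exact sweep* from $x$ is the computation
$$s_0=x,\qquad t_i=S_is_{i-1},\quad s_i=P_it_i\quad(i=1,\dots,m),\tag{3.1}$$
which ends with $s_m=Gx$.

The algorithm calls one of the two procedures below. Each takes $\mu=9^{-k}$ with $k\ge1$, an anchor $a$ and a point $x$, and returns an approximation of $z_{\mu,a}$.

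**Procedure R** (randomized).

**Initialization:** Put $p=\sqrt{\mu/(1+\mu)}$. Make the exact sweep from $x$, and store $y_i=t_i$ and $g_i=t_i-s_i$.

**Iterative step:** Repeat Steps 1 and 2 a total of $14/\mu$ times, then return $x$.

**Step 1.** Put $s_0=x$. For $i=1,\dots,m$, compute $t_i=S_is_{i-1}$ and toss a fresh independent coin. With probability $1-p$, put $s_i=t_i-g_i$. With probability $p$, perform in order
$$y_i\leftarrow(1-p)y_i+pt_i,\qquad g_i'=y_i-P_iy_i,\qquad s_i=t_i-g_i'-\frac{1-p}{p}(g_i'-g_i),\qquad g_i\leftarrow g_i'.\tag{3.2}$$

**Step 2.** Put $x\leftarrow(s_m+\mu a)/(1+\mu)$.

**Procedure D** (deterministic, for metric projections $P_i$).

If $m\mu\ge1$, apply $x\leftarrow(Gx+\mu a)/(1+\mu)$ a total of $7/\mu$ times and return $x$. Otherwise proceed as follows.

**Initialization:** Put $\gamma=\sqrt{\mu/m}$ and $K=\lceil\gamma/\mu\rceil$. Make the exact sweep from $x$, and store $w_i=s_i-(t_i-s_i)/\gamma$.

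**Iterative step:** Perform $\lceil64/\gamma\rceil$ rounds of Steps 1 and 2, then return $x$.

**Step 1.** Repeat the following projection-free sweep $K$ times:
$$\begin{cases}s_0=x,\\[2pt] t_i=S_is_{i-1},\quad s_i=\dfrac{t_i+\gamma w_i}{1+\gamma},\quad o_i=2s_i-w_i\qquad(i=1,\dots,m),\\[6pt] x\leftarrow(s_m+\mu a)/(1+\mu).\end{cases}\tag{3.3}$$

**Step 2.** For each $i$, let $\bar o_i$ be the mean of the $K$ values of $o_i$, and put $w_i\leftarrow2P_i\bar o_i-\bar o_i$.

**Algorithm 3.1.**

**Initialization:** Choose $u\in H$ and one of the two procedures. Put $\mu_k=9^{-k}$ and $u_{-1}=u$.

**Iterative step:** For $k=0,1,2,\dots$, compute $u_k=W_k(u,u_{k-1})$.

Here $W_0(a,x)$ is the result of three steps $x\leftarrow(Gx+a)/2$. For $k\ge1$, the point $W_k(a,x)$ is defined recursively:

**Step 1.** Compute $x'=W_{k-1}\big(\frac{a+8x}9,\,x\big)$.

**Step 2.** Let $x''$ be the output of the chosen procedure for the input $(\mu_k,a,x')$.

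**Step 3.** Return $W_{k-1}\big(\frac{a+8x''}9,\,x''\big)$.

**Remark 3.1.** Several ingredients come from earlier work.

- Skipping a proximal step with probability $1-p$, where $p\approx\sqrt\mu$, is the idea of ProxSkip [18]. Lemma 4.1 below is a Bregman counterpart of its basic estimate. Unlike ProxSkip, (3.2) calls $P_i$ without changing its parameter.
- The averaged query point and the inertial term in (3.2) are related to the gradient extrapolation of Lan and Zhou [13].
- Procedure D uses the reflections of Peaceman–Rachford splitting [16].
- Algorithm 3.1 arranges recursive regularization [1, 12] in the pattern of a multigrid W-cycle [10].

## 4. Convergence Analysis

Throughout this section Assumption A holds, and $\Delta_i$ denotes the quantity of Lemma 2.1 for $f_i$. The first lemma shows that a randomly skipped factor remains nonexpansive in mean square once its memory is taken into account. The coefficient of $\|t-t^*\|^2$ is exactly one, so any number of factors can be composed without loss.

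**Lemma 4.1.** *Let $P=I-\nabla f$ be proximal, let $p\in(0,1]$, and fix points $t,y,t^*$. Let $y^+=(1-p)y+pt$ with probability $p$, and $y^+=y$ otherwise. Put*
$$s=t-\nabla f(y)-\tfrac1p\big(\nabla f(y^+)-\nabla f(y)\big).$$
*Then*
$$\mathbb E\Big[\|s-Pt^*\|^2+\frac2{p^2}\Delta(y^+,t^*)\Big]\le\|t-t^*\|^2+\frac{2(1-p^2)}{p^2}\Delta(y,t^*).\tag{4.1}$$

**Proof.** Replace $f$ by $\Delta(t^*+\cdot\,,t^*)$ and $t,y$ by $t-t^*,y-t^*$. This replaces $s$ by $s-Pt^*$. So we may assume that $t^*=0$, $f(0)=0$, $\nabla f(0)=0$ and $\Delta(\cdot,0)=f$.

Write $\hat y=(1-p)y+pt$, $\hat g=\nabla f(\hat y)$ and $g=\nabla f(y)$. The vector $s$ has mean $t-\hat g$ and variance $\frac{1-p}p\|\hat g-g\|^2$. Since $t=\hat y+\frac{1-p}p(\hat y-y)$,
$$\mathbb E\|s\|^2=\|t\|^2+\big[\|\hat g\|^2-2\langle\hat g,\hat y\rangle\big]+\frac{1-p}p\big[\|\hat g-g\|^2-2\langle\hat g,\hat y-y\rangle\big].$$
Apply Lemma 2.1 to the pairs $(0,\hat y)$ and $(y,\hat y)$. It bounds the two brackets by $-2f(\hat y)$ and $2f(y)-2f(\hat y)$, respectively. Thus
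$$\mathbb E\|s\|^2\le\|t\|^2-\frac2pf(\hat y)+\frac{2(1-p)}pf(y).$$
Adding $\frac2{p^2}\mathbb Ef(y^+)=\frac2pf(\hat y)+\frac{2(1-p)}{p^2}f(y)$ gives (4.1). □

In the next three lemmas, $\mu$ and $a$ are fixed, $V=V_{\mu,a}$ and $z=z_{\mu,a}$. The vectors $t_i^*,s_i^*$ are those of the exact sweep from $z$. In particular,
$$z=(s_m^*+\mu a)/(1+\mu).\tag{4.2}$$
We shall use the elementary bound $\ln(1+r)\ge0.94\,r$ for $0\le r\le1/9$.

**Lemma 4.2.** *The exact sweep from any $x\in H$ satisfies*
$$\|x-z\|^2+\frac2\mu\sum_{i=1}^m\Delta_i(t_i,t_i^*)\le\frac{\|Vx\|^2}{\mu^2}.$$

**Proof.** By Lemma 4.1 with $p=1$ and the nonexpansivity of $S_i$,
$$\|s_i-s_i^*\|^2+2\Delta_i(t_i,t_i^*)\le\|s_{i-1}-s_{i-1}^*\|^2.$$
Put $e=x-z$ and sum over $i$. This gives
$$2\sum_i\Delta_i(t_i,t_i^*)\le\|e\|^2-\|Gx-Gz\|^2\le2\langle e,e-(Gx-Gz)\rangle=2\langle e,Vx\rangle-2\mu\|e\|^2.$$
So the left side of the claim is at most $\frac2\mu\langle e,Vx\rangle-\|e\|^2\le\|Vx\|^2/\mu^2$. □

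**Lemma 4.3.** *The output $\hat x$ of Procedure R for the input $(\mu,a,x)$ satisfies*
$$\|\hat x-z\|_2\le\frac{\|Vx\|}{600\,\mu}.\tag{4.3}$$
*Each $S_i$ is evaluated $1+14/\mu$ times. Each $P_i$ is evaluated at most $1+14/\sqrt\mu$ times in expectation.*

**Proof.** The relation $g_i=\nabla f_i(y_i)$ is maintained throughout. Consider one iteration, condition on the past, and mark the updated variables by $+$. The $i$-th coin is independent of $t_i$ and $y_i$. Moreover, $1/p^2=(1+\mu)/\mu$ and $(1-p^2)/p^2=1/\mu$. Hence Lemma 4.1 gives
$$\mathbb E\Big[\|s_i-s_i^*\|^2+\frac{2(1+\mu)}\mu\Delta_i(y_i^+,t_i^*)\Big]\le\mathbb E\|s_{i-1}-s_{i-1}^*\|^2+\frac2\mu\Delta_i(y_i,t_i^*).$$
By (4.2), $s_m-s_m^*=(1+\mu)(x^+-z)$. Summing over $i$, we find that
$$E=\|x-z\|^2+\frac2\mu\sum_i\Delta_i(y_i,t_i^*)$$
satisfies $(1+\mu)\,\mathbb EE^+\le E$.

By Lemma 4.2, the initial value of $E$ is at most $\|Vx\|^2/\mu^2$. Since $(1+\mu)^{14/\mu}\ge e^{13}>600^2$, (4.3) follows. The counts follow from $p\le\sqrt\mu$. □

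**Lemma 4.4.** *Let all $P_i$ be metric projections. Then the output of Procedure D satisfies (4.3). Each $S_i$ is evaluated at most $130/\mu$ times, and each $P_i$ at most $65\min\{1/\mu,\sqrt{m/\mu}\}$ times.*

**Proof.** If $m\mu\ge1$, the claims follow from (2.2) and $(1+\mu)^{7/\mu}>600$. Suppose that $m\mu<1$. Then
$$\gamma\le\tfrac13,\qquad m\gamma<1,\qquad\gamma\sqrt m=\sqrt\mu,\qquad\gamma/\mu\le K\le2\gamma/\mu.\tag{4.4}$$
The counts follow from (4.4) and $1+\lceil64/\gamma\rceil\le65/\gamma$.

In a sweep (3.3), put $g_i=t_i-s_i$. Then $w_i=s_i-g_i/\gamma$ and $o_i=s_i+g_i/\gamma$. Define $g_i^*,w_i^*,o_i^*$ from $t_i^*,s_i^*$ by the same formulas. By (2.1), $P_io_i^*=s_i^*$, and so
$$w_i^*=(2P_i-I)o_i^*.\tag{4.5}$$
A tilde will denote the difference between a variable and its starred value. A symbol without the index $i$ denotes the corresponding vector in $H_1\times\dots\times H_m$. Expanding the squares gives
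$$\|\tilde t_i\|^2=\|\tilde s_i\|^2+\|\tilde g_i\|^2+\frac\gamma2\big(\|\tilde o_i\|^2-\|\tilde w_i\|^2\big).\tag{4.6}$$

Consider one round, and number its sweeps $l=0,\dots,K-1$. Let $e_l$ be the value of $x-z$ after $l$ sweeps, and put
$$\delta_l=\mu\|e_l\|^2+\|\tilde g^{\,l}\|^2,\qquad\delta=\sum_{l<K}\delta_l,$$
$$E_l=(1+\mu)\|e_l\|^2+\frac\gamma2\Big[(K-l)\|\tilde w\|^2+\sum_{j<l}\|\tilde o^{\,j}\|^2\Big]\qquad(0\le l\le K).$$
Sum (4.6) over $i$, using $\|\tilde t_i\|\le\|\tilde s_{i-1}\|$ and (4.2). We obtain
$$(1+\mu)^2\|e_{l+1}\|^2+\|\tilde g^{\,l}\|^2+\frac\gamma2\|\tilde o^{\,l}\|^2\le\|e_l\|^2+\frac\gamma2\|\tilde w\|^2,$$
and therefore $E_{l+1}\le E_l-\delta_l$.

By (4.5), the nonexpansivity of $2P_i-I$ and convexity, Step 2 produces $w^+$ with $K\|\tilde w^+\|^2\le\sum_{l<K}\|\tilde o^{\,l}\|^2$. So the value $E^+$ of $E_0$ for the next round satisfies
$$E^+\le E_K\le E_0-\delta.\tag{4.7}$$

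Next we bound $E^+$ by a multiple of $\delta$. In sweep $l$ we have $\|\tilde s_i\|\le\|\tilde s_{i-1}\|+\|\tilde g_i\|$. Hence $\|\tilde s_i\|\le\|e_l\|+\sqrt m\,\|\tilde g^{\,l}\|$ for every $i$. By (4.4),
$$\gamma\max\{\|\tilde w\|,\|\tilde o^{\,l}\|\}\le\gamma\|\tilde s^{\,l}\|+\|\tilde g^{\,l}\|\le\sqrt\mu\,\|e_l\|+2\|\tilde g^{\,l}\|\le\sqrt{5\delta_l}.$$
It follows that, for each $l<K$,
$$E^+\le E_l\le\frac{1+\mu}\mu\,\delta_l+\frac5{2\gamma}\,\delta.$$
Averaging over $l$ and using $K\mu\ge\gamma$ gives $E^+\le4\delta/\gamma$. Together with (4.7), this yields
$$(1+\gamma/4)E^+\le E_0.\tag{4.8}$$

It remains to estimate $E_0$ in the first round. In the initial exact sweep, $\|\tilde s_i\|\le\|e_0\|$, so $\gamma\|\tilde w\|\le\sqrt\mu\,\|e_0\|+\|\tilde g\|$. Also $\|\tilde g_i\|^2\le2\Delta_i(t_i,t_i^*)$ by Lemma 2.1. Since $\gamma K/2\le\gamma^2/\mu$, Lemma 4.2 gives
$$E_0\le(3+\mu)\big(\|e_0\|^2+\|\tilde g\|^2/\mu\big)\le4\|Vx\|^2/\mu^2.$$
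Finally, $(1+\gamma/4)^{64/\gamma}\ge e^{15}>4\cdot600^2$. So (4.8) implies (4.3). □

The two procedures turn a small residual into a small distance. The recursion in Algorithm 3.1 makes the opposite conversion.

**Lemma 4.5.** *Suppose that Procedure R is used, or that Procedure D is used and all $P_i$ are metric projections. Then, for all $k\ge0$ and $a,x\in H$,*
$$\|V_{\mu_k,a}W_k(a,x)\|_2\le\frac{\mu_k}2\|x-z_{\mu_k,a}\|,\qquad\|W_k(a,x)-z_{\mu_k,a}\|_2\le\frac12\|x-z_{\mu_k,a}\|.$$

**Proof.** By (2.2), the second inequality follows from the first. We prove the first by induction. For $k=0$, the three steps reduce the distance to $z_{1,a}$ by a factor of at least $8$, and $V_{1,a}$ is $3$-Lipschitz.

Let $k\ge1$, and write $\mu=\mu_k$, $V=V_{\mu,a}$ and $z=z_{\mu,a}$. The operator associated with the call in Step 1 is
$$V'=V_{9\mu,(a+8x)/9}=V+8\mu(\,\cdot-x).$$
By Lemma 2.2, its zero $z'$ satisfies $\|x-z'\|\le\|x-z\|$. The induction hypothesis therefore gives
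$$\|V'x'\|_2\le\tfrac92\mu\|x-z\|,\qquad\|x'-x\|_2\le\tfrac32\|x-z\|.$$
Hence
$$\|Vx'\|_2\le\|V'x'\|_2+8\mu\|x'-x\|_2\le17\mu\|x-z\|.\tag{4.9}$$
Conditioning on $x'$ and using (4.3), we get $\|x''-z\|_2\le\frac{17}{600}\|x-z\|$.

Step 3 is Step 1 applied to $x''$. Conditioning on $x''$ and using (4.9) again, we obtain
$$\|VW_k(a,x)\|_2\le\frac{289}{600}\,\mu\|x-z\|\le\frac\mu2\|x-z\|.\qquad\square$$

We can now prove the main convergence result.

**Theorem 4.1.** *Let Assumption A hold, and put $d=\operatorname{dist}(u,F(G))$. Let $\{u_k\}$ be generated by Algorithm 3.1 with Procedure R or, if all $P_i$ are metric projections, with Procedure D. Then $u_k\to P_{F(G)}u$ strongly, both almost surely and in mean square, and*
$$\|u_k-Gu_k\|_2\le3d\cdot9^{-k}\qquad\forall\,k\ge0.\tag{4.10}$$
*The total cost of computing $u_0,\dots,u_k$ is bounded as follows.*

| | Evaluations of each $P_i$ | Evaluations of each $S_i$ |
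|---|---|---|
| Procedure R | $63\cdot3^k$ in expectation | $21\cdot9^k$ |
| Procedure D | $300\min\{9^k,\sqrt m\,3^k\}$ | $200\cdot9^k$ |

**Proof.** Let $z_k$ be as in Lemma 2.3. Put $\epsilon_k=\|u_k-z_k\|_2$ and $h_k=\|z_k-z_{k-1}\|$, so that $\epsilon_{-1}=0$. By Lemma 4.5,
$$\epsilon_k^2\le\tfrac14(\epsilon_{k-1}+h_k)^2\le\tfrac12(\epsilon_{k-1}^2+h_k^2).$$
Summing over $k$ gives
$$\sum_k\epsilon_k^2\le\sum_kh_k^2\le d^2.\tag{4.11}$$
Thus $\|u_k-z_k\|\to0$ almost surely and in mean square, and the convergence follows from Lemma 2.3. Furthermore,
$$\|u_k-Gu_k\|_2\le\|V_{\mu_k,u}u_k\|_2+\mu_k\|u_k-u\|_2\le\frac{\mu_k}2(\epsilon_{k-1}+h_k)+\mu_k(\epsilon_k+d)\le3\mu_kd.$$

For the cost, let $N_k$ and $M_k$ be the expected numbers of evaluations of one $P_i$ and of one $S_i$ in a call of $W_k$. Then $N_0=M_0=3$.

For Procedure R, Lemma 4.3 gives
$$N_k+1\le2(N_{k-1}+1)+14\cdot3^k,\qquad M_k+1\le2(M_{k-1}+1)+14\cdot9^k.$$
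By induction, $N_k+1\le42\cdot3^k$ and $M_k+1\le18\cdot9^k$.

For Procedure D, put $\kappa_k=\min\{9^k,\sqrt m\,3^k\}$ and note that $\kappa_k\ge3\kappa_{k-1}$. Lemma 4.4 gives
$$N_k\le2N_{k-1}+65\kappa_k,\qquad M_k\le2M_{k-1}+130\cdot9^k.$$
By induction, $N_k\le195\kappa_k$ and $M_k\le168\cdot9^k$. Summing these geometric bounds over the levels $0,\dots,k$ gives the table. □

When the operators are gradients, their evaluations can be skipped as well.

**Corollary 4.1.** *Let (1.1) be solvable. Suppose that each $A_i$ is the gradient of a convex function and that $\nu_i\le\varrho_i$. Then a randomized method achieves (4.10), and almost sure strong convergence, with at most $63\cdot3^k$ expected evaluations of each $P_{C_i}$ and of each $A_i$.*

**Proof.** The mappings $I-\nu_iA_i$ are proximal. Apply Theorem 4.1 with Procedure R to the $2m$ proximal factors of (1.2), taking every $S_i=I$. □

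We now turn to the split problem. Let $X,Y$ be real Hilbert spaces, and let $C\subset X$ and $D_1,D_2\subset Y$ be nonempty, closed and convex. Let $T:X\to X$ be nonexpansive, and let $B:X\to Y$ be bounded and linear. Fix $\sigma>0$ with $\sigma\|B\|^2\le1$. Let $A:X\to X$ and $A_1,A_2:Y\to Y$ be inverse strongly monotone, with step sizes $\nu,\nu_1,\nu_2$ in the nonexpansive range. Put
$$U=P_C(I-\nu A),\qquad G_D=P_{D_1}(I-\nu_2A_2)P_{D_2}(I-\nu_1A_1),$$
$$\operatorname{Res}(x)^2=\|x-Ux\|^2+\|x-Tx\|^2+\sigma\|Bx-G_DBx\|^2.$$
The solution set of the split problem is $Sol=\{x:\operatorname{Res}(x)=0\}$.

**Corollary 4.2.** *In this setting, let $Sol\neq\emptyset$ and $d=\operatorname{dist}(u,Sol)$. Then a deterministic method generates a sequence $u_k\to P_{Sol}u$ with $\operatorname{Res}(u_k)\le7d\cdot3^{-k}$. Computing $u_k$ takes at most $520\cdot3^k$ projections onto each of $C$, $D_1$ and $D_2$.*

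**Proof.** Equip $Z=X\times X\times Y\times X$ with the Hilbert norm
$$\|(x_1,x_2,y,x_3)\|^2=\tfrac14\big(\|x_1\|^2+\|x_2\|^2+\sigma\|y\|^2+2\|x_3\|^2-\sigma\|Bx_3\|^2\big).$$
Then $\Lambda x=(x,x,Bx,x)$ is a linear isometry from $X$ into $Z$. Take $m=3$ and
$$S_1=\big((I-\nu A)\times T\times(I-\nu_1A_1)\times I\big)\Lambda,\qquad S_2=I\times I\times(I-\nu_2A_2)\times I,\qquad S_3=\Lambda^*.$$
Let $P_1,P_2,P_3$ be the projections onto $C\times X\times D_2\times X$, onto $X\times X\times D_1\times X$ and onto $X$, respectively. The resulting mapping $G$ satisfies
$$x-Gx=\tfrac14\big[(I-U)x+(I-T)x+\sigma B^*(I-G_D)Bx\big].$$

Every nonexpansive $S$ with a fixed point $q$ satisfies $\langle x-Sx,x-q\rangle\ge\frac12\|x-Sx\|^2$. Hence
$$\operatorname{Res}(x)^2\le8\langle x-Gx,x-q\rangle\qquad\forall\,q\in Sol,$$
and so $F(G)=Sol$.

Apply Theorem 4.1 with Procedure D, and let $q=P_{Sol}u$. By Lemma 2.3 and (4.11), $\|u_k-q\|\le2d$. Thus $\operatorname{Res}(u_k)^2\le48d^2\,9^{-k}$. The count follows from $300\sqrt3<520$. □

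**Remark 4.1.** For deterministic methods, the order $R/\varepsilon$ of the number of evaluations of $S_i$ cannot be lowered in general. Indeed, if $S_1$ is arbitrary and all other factors are the identity, the lower bound of [19] applies.

## 5. Worst-Case Examples

In this section $H$ is infinite dimensional and, after a translation, $u=0$. A *method* has access to the sets only through queries $(i,q)$, each answered by $P_{C_i}q$. It may choose its queries and its output as arbitrary functions of the earlier answers. No span or boundedness condition is imposed. A *randomized method* may also depend measurably on a random seed.

In both examples $A_i=0$, so $G=P_{C_m}\cdots P_{C_1}$ and operator evaluations carry no information. The hidden chains, and the assignment of links to unqueried indices, follow the ideas of Woodworth and Srebro [24] for finite sums.

**Theorem 5.1.** *Let $m\ge2$, $J=\lfloor m/2\rfloor$, $n\ge1$ and $R>0$. Consider a randomized method that makes at most $Jn/2$ queries. There are closed convex sets $C_1,\dots,C_m$ with a common point of norm $R$ such that, with probability at least $9/10$, its output $x$ satisfies*
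$$\|x-Gx\|\ge\frac R{23(n+4)^2}.$$
*If $m=2$, then on the same event $\operatorname{dist}(x,C_1)+\operatorname{dist}(x,C_2)\ge R/(2n+8)$.*

**Proof.** *The sets.* Put
$$L=n+3,\qquad r=\frac R{\sqrt J},\qquad\delta=\frac r{\sqrt{L+1}},\qquad c=\frac\delta{4L+2}.$$
For a large integer $N$, take mutually orthogonal subspaces $X_1,\dots,X_J$. Let $X_j$ have an orthonormal basis consisting of $v_{j,0}$ and vectors $e_{j,t,s}$ with $1\le t\le L$ and $1\le s\le N$. Choose each $v_{j,t}$ uniformly from $\{e_{j,t,1},\dots,e_{j,t,N}\}$, independently for all $j$ and $t$.

On $X_j$, consider the constraints
$$(0)\quad\langle y,v_{j,0}\rangle=\delta,\qquad\qquad(t)\quad|\langle y,v_{j,t}-v_{j,t-1}\rangle|\le2c\quad(1\le t\le L).$$
Let $K_j$ be the set of $y\in X_j$ with $\|y\|\le r$ that satisfy the odd constraints. Define $K_j'$ in the same way with the even constraints. Put
$$C_{2j-1}=K_j+X_j^\perp,\qquad C_{2j}=K_j'+X_j^\perp,$$
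and put $C_m=H$ if $m$ is odd. With $x_j^*=\delta\sum_{t=0}^Lv_{j,t}$, the point $\sum_jx_j^*$ has norm $R$ and lies in all the sets.

*What the method can learn.* Append $2J$ queries that compute $Gx$ from the output $x$. Consider a simulated run in which the $h$-th query to the pair $\{C_{2j-1},C_{2j}\}$ is answered after omitting the constraints $(t)$ with $t>h$. Let $y$ be the $X_j$-component of that answer. Then $\|y\|\le r$.

Constraints of equal parity involve disjoint sets of vectors. So the vectors in the omitted constraints of the queried set do not occur in its retained constraints. They have index at least $h$, so they have not been used in an earlier answer either. Given the seed and all vectors used so far, every unused vector $v$ is still uniformly distributed. Hence
$$\mathbb P\big(|\langle y,v\rangle|>c\big)\le\frac{r^2}{Nc^2}.$$
If none of these events occurs, then $y$ satisfies the omitted constraints, and the simulated answer is the true projection.

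The same estimate applies to $\langle y_j,v_{j,L}\rangle$, where $y_j$ is the $X_j$-component of the last answer, provided pair $j$ has received at most $L-1=n+2$ queries. The number of events involved is bounded independently of $N$. Thus, for large $N$, the following holds with probability at least $9/10$: the simulated run is the true run, and
$$|\langle y_j,v_{j,L}\rangle|\le c\tag{5.1}$$
for every pair $j$ that received at most $n$ of the original queries. There are at least $J/2$ such pairs. By averaging, we can fix the vectors $v_{j,t}$ so that this event has probability at least $9/10$ over the seed alone.

*The residual.* Let $j$ satisfy (5.1). Since $y_j\in K_j'$, it satisfies constraint $(0)$ and all the other even constraints. By telescoping, its violations of the odd constraints add up to at least $\delta-c-2cL=\delta/2$. There are at most $(L+1)/2$ odd constraints, and their normals are orthogonal and have length $\sqrt2$. By the Cauchy–Schwarz inequality,
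$$\operatorname{dist}(y_j,K_j)^2\ge\frac{\delta^2}{4(L+1)}=\frac{r^2}{4(n+4)^2}.\tag{5.2}$$

On $X_j$, the mapping $G$ acts as $G_j=P_{K_j'}P_{K_j}$. Since $x_j^*\in K_j\cap K_j'$,
$$\operatorname{dist}(y_j,K_j)^2\le\|y_j-x_j^*\|^2-\|G_jy_j-x_j^*\|^2\le4r\|y_j-G_jy_j\|.$$
Adding the squares over at least $J/2$ indices $j$, we conclude that
$$\|x-Gx\|\ge\|Gx-G^2x\|\ge\sqrt{\frac J2}\,\frac r{16(n+4)^2}\ge\frac R{23(n+4)^2}.$$
For $m=2$, the last assertion follows from (5.2) and
$$\operatorname{dist}(Gx,C_1)\le\operatorname{dist}(P_{C_1}x,C_2)\le\operatorname{dist}(x,C_1)+\operatorname{dist}(x,C_2).\qquad\square$$

The deterministic bound needs a further idea. In a finite sum, repeating a link in many terms increases its weight, whereas repeating a projection has no effect. We instead let many projections imitate one reflection by slowly turning a line, a device familiar from the study of products of projections [11].

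**Theorem 5.2.** *Let $m\ge12$, $b=\lfloor m/4\rfloor-1$, $n\ge1$ and $R>0$. Consider a deterministic method that makes at most $n(b+1)$ queries. There are closed affine subspaces $C_1,\dots,C_m$ with a common point of norm $R$ such that its output $x$ satisfies*
$$\|x-Gx\|\ge\frac R6\min\Big\{\frac1{n+3},\ \frac b{(n+3)^2}\Big\}.$$

**Proof.** *The sets.* Put $L=n+3$ and $\delta=R/\sqrt L$. We shall choose orthonormal vectors $v_1,a_1,\dots,v_L,a_L$. Put
$$x^*=\delta\sum_{t=1}^Lv_t,\qquad w_1=v_1,\qquad w_t=\frac{v_t-v_{t-1}}{\sqrt2}\quad(2\le t\le L).$$
To each *link* $t\in\{1,\dots,L\}$ we shall assign indices $i_{t,0}<\dots<i_{t,b}$. They are taken from the block $\{1,\dots,2b+2\}$ if $t$ is odd, and from the block $\{2b+3,\dots,4b+4\}$ if $t$ is even. On the set with index $i_{t,s}$ we impose the equation
$$\langle y-x^*,n_{t,s}\rangle=0,\qquad n_{t,s}=\cos\frac{s\pi}b\,a_t+\sin\frac{s\pi}b\,w_t.$$
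Each $C_i$ is defined by the equations imposed on it, and equals $H$ if there are none.

The planes $\operatorname{span}\{w_t,a_t\}$ of links of equal parity are mutually orthogonal. Therefore
$$P_{C_i}q=q-\sum_{(t,s):\,i_{t,s}=i}\langle q-x^*,n_{t,s}\rangle\,n_{t,s}.\tag{5.3}$$
Here $\langle x^*,n_{1,s}\rangle=\delta\sin(s\pi/b)$, and $\langle x^*,n_{t,s}\rangle=0$ for $t\ge2$.

*The choices.* We may assume that the method makes $n$ rounds of $b+1$ queries. Fix $v_1$, $a_1$ and the indices of link $1$ in advance. In round $h$, answer by (5.3) using only the links $t\le h$.

After round $h$, choose $v_{h+1},a_{h+1}$ orthogonal to all queries so far. Choose the indices of link $h+1$ among those not queried in round $h$, which is possible because its block has $2b+2$ elements. After round $n$ the output $x$ is determined. We take $v_t,a_t$ for all $t\ge n+1$ orthogonal to $x$ as well as to the queries. The indices of the last two links are arbitrary.

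A query of round $h$ is orthogonal to $n_{t,s}$ for all $t\ge h+2$, and link $h+1$ is not imposed on the queried set. Hence all the answers are true projections.

*The action of $G$.* We describe the action on displacements from $x^*$. In the plane of link $t$, the $s$-th projection maps onto the line spanned by $\cos\frac{s\pi}b\,w_t-\sin\frac{s\pi}b\,a_t$. This vector turns from $w_t$ to $-w_t$ as $s$ goes from $0$ to $b$. So the $b+1$ projections remove the $a_t$-component and multiply the $w_t$-component by $-\rho$, where
$$\rho=\cos^b\frac\pi b\in[0,1),\qquad1-\rho\le b\Big(1-\cos\frac\pi b\Big)\le\frac5b.$$
The mapping $G$ applies all the odd links first and then all the even links.

Let $\eta^0,\eta^1,\eta^2$ be the coordinate vectors of $x^*-y$ along $v_1,\dots,v_L$, where $y$ is $x$, the point after the odd links, and $Gx$, respectively. Give each of them a zeroth coordinate equal to $0$.

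Link $t$ subtracts a number $c_t$ from coordinate $t$ and, if $t\ge2$, adds it to coordinate $t-1$. In doing so it changes the difference $d_t$ of these two coordinates to $-\rho d_t$. In particular, $|d_t|\le2|c_t|$.

We have $\eta_t^0=\delta$ for $t\ge n+1$, and hence $\eta_t^1=\delta$ for $t\ge n+2$. So both coordinates of link $L$ equal $\delta$ when it acts, and $c_L=0$.

*The residual.* For $1\le t<L$, put
$$r_t=\langle Gx-x,v_t\rangle=\eta_t^0-\eta_t^2=c_t-c_{t+1}.$$
Let $\Sigma=\sum_{t<L}|r_t|$. Then $|c_t|\le\Sigma$ for every $t$, and $\Sigma\le\sqrt L\,\|x-Gx\|$.

Put $M^t=\frac12(\eta^0+\eta^1)$ for odd $t$ and $M^t=\frac12(\eta^1+\eta^2)$ for even $t$. Then $M_0^1=0$ and $M_{L-1}^L=\delta$. For $1\le t<L$,
$$|M_t^t-M_{t-1}^t|=\frac{1-\rho}2|d_t|\le\frac5b\,\Sigma,\qquad|M_t^{t+1}-M_t^t|=\frac{|r_t|}2.$$
Telescoping gives
$$\frac R{\sqrt L}=\delta\le\Big(\frac{5L}b+\frac12\Big)\Sigma\le6\max\Big\{1,\frac Lb\Big\}\sqrt L\,\|x-Gx\|,$$
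which is the assertion. □

Now consider all systems (1.1) with $\operatorname{dist}(u,F(G))\le R$, and regard operator evaluations as free. Let $Q_{\rm det}$ be the least worst-case number of projections of a deterministic method that returns an $\varepsilon$-solution for every such system. Let $Q_{\rm ran}$ be the infimum of the worst-case expected number of projections, over randomized methods that succeed with probability at least $1/2$ for every such system.

**Theorem 5.3.** *Let $\dim H=\infty$, $m\ge2$ and $0<\varepsilon\le R/1000$. Then, up to absolute constant factors,*
$$Q_{\rm ran}\asymp m\sqrt{\frac R\varepsilon},\qquad Q_{\rm det}\asymp m\min\Big\{\frac R\varepsilon,\sqrt{\frac{mR}\varepsilon}\Big\}.$$
*The same orders hold for the subclass with all $A_i=0$. They are attained with $O(R/\varepsilon)$ evaluations of each $A_i$.*

**Proof.** For the upper bounds, use Theorem 4.1 with the least $k$ such that $3R\cdot9^{-k}\le\varepsilon/2$. Then $9^k\le54R/\varepsilon$. In the randomized case, Markov's inequality applied to the squared residual gives success with probability at least $3/4$.

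For the randomized lower bound, take a successful method with worst-case expected cost $Q$, and stop it before it exceeds $4Q$ queries. By Markov's inequality, it still succeeds with probability at least $1/4$. Let $n$ be the largest integer with $23(n+4)^2<R/\varepsilon$. Then $n\ge1$ and $n\asymp\sqrt{R/\varepsilon}$. Theorem 5.1 forces $4Q>\lfloor m/2\rfloor\,n/2$.

For $m<12$, this also proves the deterministic lower bound. For $m\ge12$, the number $b$ in Theorem 5.2 satisfies $b\ge\max\{2,m/10\}$. Let $n$ be the largest integer with
$$n+3<\min\Big\{\frac R{6\varepsilon},\sqrt{\frac{bR}{6\varepsilon}}\Big\}.$$
Then $n\ge1$ and $n\asymp\min\{R/\varepsilon,\sqrt{mR/\varepsilon}\}$. Theorem 5.2 gives $Q_{\rm det}>n(b+1)$. □

**Remark 5.1.** The order in Corollary 4.2 is also optimal in infinite dimension. Take $X=Y=H$, $B=T=I$, $\sigma=1$ and $A=A_1=A_2=0$. Take $C=C_1$, $D_1=C_2$ and $D_2=H$, where $C_1,C_2$ are the sets of Theorem 5.1. Then
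$$\operatorname{Res}(x)^2=\operatorname{dist}(x,C_1)^2+\operatorname{dist}(x,C_2)^2.$$
By the last assertion of that theorem and the stopping argument above, every method, randomized or not, needs $\Omega(R/\varepsilon)$ projections to reach $\operatorname{Res}(x)\le\varepsilon$ as $\varepsilon\to0$.

## 6. Conclusion

We have determined the order of the minimum number of metric projections needed to solve a system of inverse strongly monotone variational inequalities, jointly in the accuracy and in the number of inequalities. A strongly convergent Halpern-type algorithm attains it, both in the randomized and in the deterministic class, without increasing the order of the number of operator evaluations. In particular, whenever the method of periodic projections has a cycle, a point with root mean square residual $O(R/N^2)$ can be computed from $N$ expected projections per set, uniformly in the number of sets. This holds although the cycles have no variational characterization.

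The method evaluates the operators outside the constraint sets, so they must be defined on the whole space. Our results do not cover the merely monotone operator or the quasi-nonexpansive mapping allowed in [17]. The lower bounds do not address a fixed finite dimension, and the numerical constants have not been optimized.

## References

[1] Z. Allen-Zhu, *How to make the gradients small stochastically: even faster convex and nonconvex SGD*, Adv. Neural Inf. Process. Syst., 2018, 31.

[2] J.-B. Baillon, P. L. Combettes and R. Cominetti, *There is no variational characterization of the cycles in the method of periodic projections*, J. Funct. Anal., 2012, 262, 400–408.

[3] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.

[4] F. E. Browder, *Convergence of approximants to fixed points of nonexpansive nonlinear mappings in Banach spaces*, Arch. Rational Mech. Anal., 1967, 24, 82–90.

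[5] L. Ceng, C. Wang and J. Yao, *Strong convergence theorems by a relaxed extragradient method for a general system of variational inequalities*, Math. Methods Oper. Res., 2008, 67, 375–390.

[6] P. L. Combettes and L. E. Glaudin, *Solving composite fixed point problems with block updates*, arXiv:2005.10235.

[7] L. Condat and P. Richtárik, *RandProx: primal-dual optimization algorithms with randomized proximal updates*, Proc. ICLR, 2023.

[8] P. Giselsson, *Tight global linear convergence rate bounds for Douglas–Rachford splitting*, J. Fixed Point Theory Appl., 2017, 19, 2241–2270.

[9] B. Halpern, *Fixed points of nonexpanding maps*, Bull. Amer. Math. Soc., 1967, 73, 957–961.

[10] W. Hackbusch, *Multi-Grid Methods and Applications*, Springer, 1985.

[11] E. Kopecká and A. Paszkiewicz, *Strange products of projections*, Israel J. Math., 2017, 219, 271–286.

[12] G. Lan, Y. Ouyang and Z. Zhang, *Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization*, arXiv:2310.12139.

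[13] G. Lan and Y. Zhou, *Random gradient extrapolation for distributed and stochastic optimization*, SIAM J. Optim., 2018, 28, 2753–2782.

[14] J. Lee, C. Park and E. K. Ryu, *A geometric structure of acceleration and its role in making gradients small fast*, Adv. Neural Inf. Process. Syst., 2021, 34.

[15] F. Lieder, *On the convergence rate of the Halpern-iteration*, Optim. Lett., 2021, 15, 405–418.

[16] P.-L. Lions and B. Mercier, *Splitting algorithms for the sum of two nonlinear operators*, SIAM J. Numer. Anal., 1979, 16, 964–979.

[17] A. A. Mebawondu, L. O. Jolaoso, H. A. Abass, O. K. Oyewole and K. O. Aremu, *A strong convergence Halpern-type inertial algorithm for solving system of split variational inequalities and fixed point problems*, J. Appl. Anal. Comput., 2021, 11(6), 2762–2791.

[18] K. Mishchenko, G. Malinovsky, S. Stich and P. Richtárik, *ProxSkip: Yes! Local gradient steps provably lead to communication acceleration! Finally!*, Proc. ICML, 2022.

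[19] J. Park and E. K. Ryu, *Exact optimal accelerated complexity for fixed-point iterations*, Proc. ICML, 2022.

[20] S. Sabach and S. Shtern, *A first order method for solving convex bilevel optimization problems*, SIAM J. Optim., 2017, 27, 640–660.

[21] D. R. Sahu, *Altering points and applications*, Nonlinear Stud., 2014, 21(2), 349–365.

[22] D. R. Sahu, S. M. Kang and A. Kumar, *Convergence analysis of parallel S-iteration process for system of generalized variational inequalities*, J. Funct. Spaces, 2017, Article ID 5847096.

[23] R. U. Verma, *On a new system of nonlinear variational inequalities and associated iterative algorithms*, Math. Sci. Res., 1999, 3(8), 65–68.

[24] B. Woodworth and N. Srebro, *Tight complexity bounds for optimizing composite objectives*, Adv. Neural Inf. Process. Syst., 2016, 29.

[25] S. Zhang, S. Choudhury, S. U. Stich and N. Loizou, *Communication-efficient gradient descent-ascent methods for distributed variational inequalities: unified analysis and local updates*, Proc. ICLR, 2024.
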